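# Suppressing Epidemic Spread When Future Contacts Are Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much more it costs to contain an epidemic when future contacts are unknown. We use the mean-field susceptible-infected-susceptible model on a directed network that may switch arbitrarily. Curing has linear cost and unbounded rate, and the total contact rate into each node is at most one. Infections are imported at rate $\eta>0$. Every infection probability starts at $\nu\le 1/2$ and must never exceed $\nu$. If contacts are visible $H$ time units ahead, the best competitive ratio against a clairvoyant planner, in the worst case over networks of all sizes, is $\Theta(\log K/\log\log K)$, where $K=\max\{16,\nu/(\eta(1+H))\}$. For $H\le1$, this order is attained by a distributed rule that uses only current contacts. The lower bound holds even for centralized, randomized policies. Without importation, no ratio independent of both network size and time horizon is possible.**

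***Index Terms*—online algorithms, epidemic control, temporal networks, distributed control.**

## I. Introduction

The cheapest way to stop an epidemic on a fixed network is well understood [1]–[4]. For linear curing costs, Mai, Battou and Mills [1] reduced the problem to minimizing
$$\textstyle\sum_{i,j}w_i\beta_{ij}e^{y_j-y_i}\tag{1}$$
over log-infection levels $\mathbf y$, and solved it with a distributed iteration. Here $w_i$ is the price of curing node $i$, and $\beta_{ij}$ is the rate at which $j$ infects $i$. Formula (1) shows where the savings come from: a contact is cheap if its source has already been brought to a lower level than its target. Such preparation requires knowing who the source will be. In a network that keeps changing, the controllers may not know.

In this paper, we determine the price of that ignorance. We compare the total cost of a policy that sees contacts only $H$ time units ahead with that of a planner who knows them all in advance. We make no statistical or periodicity assumption on the contacts.

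Related works: Curing has been optimized for temporal networks given by a stochastic model or a known sequence of graphs [6], [7]. Distributed rules for periodic networks [8], adaptive gains [9] and model predictive control [10] provide stability guarantees. Static investment under imported infections is studied in [5]. We know of no earlier bound on the competitive ratio of curing in a changing network.

Our reformulation is a convex function chasing problem. General algorithms for such problems have ratios that grow with the dimension [11]. Dimension-free ratios are known for well-conditioned functions [12], and for sparse packing and covering constraints that may be slightly violated [13]. The functions (1) are not well conditioned, and our constraint must hold exactly.

We borrow three ideas. The quadratic potential in our upper bounds comes from online gradient descent [14]. The gradient flow of (1) is a continuous form of matrix balancing, used for instance in [15]. Hiding many independent signs in one cheap offline solution is the mechanism behind lower bounds for convex body chasing [16]. Those bounds may use constraints on all coordinates at once, whereas a contact couples only two nodes.

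Our contributions: For the model of Section II with importation, we find the optimal competitive ratio up to universal constants, simultaneously for all forecast horizons (Theorem 4). Without forecasts, the optimal order is attained by curing each node according to the exposure it causes others (Theorem 1). On a fixed, strongly connected network, the long-run cost rate of this rule is at most the optimum of [1] plus a term that vanishes with the importation rate. Without importation or forecasts, the ratio over a horizon $T$ lies between orders $\sqrt T/\log T$ and $\sqrt T$, allowing an additive term proportional to the total node weight (Theorem 5). The lower bounds use very large networks. We do not determine the optimal ratio for a prescribed number of nodes.

Section II states the model and problems. Sections III and IV contain the results, and Section V gives an example. The two longer proofs are in the Appendix.

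Notation and terminology: Vectors are bold, and vector inequalities and maxima are entrywise. Logarithms are natural unless a base is shown. We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$. For weights $\mathbf w>\mathbf 0$, let $W=\mathbf 1^{\mathsf T}\mathbf w$, $\langle\mathbf x,\mathbf y\rangle=\sum_iw_ix_iy_i$ and $\|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle$.

## II. Problem Formulation and Assumptions

### A. Epidemic Spread over Changing Contacts

Consider $N$ nodes on a time interval $[0,T]$. We use the $N$-intertwined model [2] with an importation rate $\eta\ge0$, as in [5]:
$$\dot p_i=(1-p_i)\Big(\eta+\sum_j\beta_{ij}(t)p_j\Big)-\delta_i(t)p_i.\tag{2}$$

*Assumption 1:* The matrix $B(t)=[\beta_{ij}(t)]$ is nonnegative with zero diagonal. It is right-continuous and piecewise constant with finitely many pieces, and $\sum_j\beta_{ij}(t)\le1$ for all $i$ and $t$.

The last condition fixes the unit of time. No connectivity is required.

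*Assumption 2:* Initially $p_i=\nu$ for all $i$, where $0<\nu\le1/2$.

A *schedule* consists of integrable curing rates $\boldsymbol\delta(t)\ge\mathbf 0$ and finitely many pulses. A pulse of size $a$ at node $i$ multiplies $p_i$ by $e^{-a}$ and costs $w_ia$. It is the limit of a short burst of intense curing. The cost $U$ of a schedule is $\int_0^T\mathbf w^{\mathsf T}\boldsymbol\delta\,dt$ plus the cost of its pulses.

A schedule is *safe* if $p_i(t)\le\nu$ for all $i$ and $t$. Let $U^*$ be the infimum of the costs of safe schedules for the given $B(\cdot)$. This is the clairvoyant cost.

### B. Problem Statements

A *policy with forecast horizon* $H\ge0$ assigns a safe schedule to every $B(\cdot)$. Its actions on $[0,t]$ may depend on $B$ only through its values on $[0,t+H]$. It may also use $N,\mathbf w,\nu,\eta,T$ and private random bits.

The policy is *$\rho$-competitive* if $\mathbb E\,U\le\rho\,U^*$ for all $N$, $\mathbf w$, $T$ and $B(\cdot)$. Let $\rho^*(\nu,\eta,H)$ be the infimum of the achievable $\rho$.

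*Problem 1:* (Online Curing) *For $\eta>0$, find a distributed policy with a small competitive ratio that uses only current contacts.*

*Problem 2:* (Value of Forecasts) *For $\eta>0$, determine the order of $\rho^*(\nu,\eta,H)$.*

*Problem 3:* (No Importation) *For $\eta=0$, the setting of [1], determine how the ratio grows with $T$.*

Put $\varepsilon=\eta/\nu$. For $\eta>0$, define
$$K=\max\Big\{16,\ \frac1{\varepsilon(1+H)}\Big\}.\tag{3}$$
Roughly, $K$ compares the time that importation needs to refill a cured node with the warning time available to the controllers.

## III. Main Results for Problem 1

We first turn schedules into paths of log-infection levels. We then give the algorithm and bound its cost.

### A. Reformulation

Define the exposure that node $i$ receives and the exposure that it causes:
$$f_i(t,\mathbf y)=\varepsilon e^{-y_i}+\sum_j\beta_{ij}(t)e^{y_j-y_i},\qquad g_i(t,\mathbf y)=\sum_k\frac{w_k}{w_i}\beta_{ki}(t)e^{y_i-y_k}.$$
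Let $F_t(\mathbf y)=\sum_iw_if_i(t,\mathbf y)$, which is (1) plus an importation term. It is convex, and
$$\partial_iF_t=w_i(g_i-f_i),\qquad \textstyle\sum_iw_ig_i\le F_t.\tag{4}$$

A *path* is a right-continuous map $\mathbf u:[0,T]\to(-\infty,0]^N$ that is absolutely continuous apart from finitely many jumps. By convention $\mathbf u(0^-)=\mathbf 0$. Let
$$S(\mathbf u)=\int_0^TF_t(\mathbf u(t))\,dt.$$
Let $D(\mathbf u)$ and $D^+(\mathbf u)$ be the $\mathbf w$-weighted total decrease and total increase of $\mathbf u$, including all jumps. Then
$$D(\mathbf u)=D^+(\mathbf u)-\mathbf w^{\mathsf T}\mathbf u(T)\ge D^+(\mathbf u).\tag{5}$$

*Lemma 1:* (a) Let $\mathbf u$ be a path. A schedule is safe if $\delta_i\ge f_i(t,\mathbf u)-\dot u_i$ almost everywhere and every downward jump of $u_i$ is matched by a pulse of equal size. In particular, the choice $\delta_i=f_i(t,\mathbf u)+(\dot u_i)_-$ gives a safe schedule of cost $S(\mathbf u)+D(\mathbf u)$.

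(b) If a safe schedule has cost $U$, then $z_i=\log(p_i/\nu)$ defines a path with $D(\mathbf z)\le U$ and $S(\mathbf z)\le U/(1-\nu)\le2U$.

*Proof:* (a) Let $q_i=\nu e^{u_i}$. Between jumps, $\dot q_i\ge\eta+\sum_j\beta_{ij}q_j-\delta_iq_i$, while $\mathbf p$ satisfies the reverse inequality by (2). The matrix $B-\mathrm{diag}(\boldsymbol\delta)$ has nonnegative off-diagonal entries, so $\mathbf q\ge\mathbf p$ is preserved between jumps. The pulses preserve it at jumps. Hence $\mathbf p\le\mathbf q\le\nu\mathbf 1$.

(b) We have $\dot z_i=(1-p_i)f_i(t,\mathbf z)-\delta_i$, and pulses are the only jumps. Thus $D(\mathbf z)\le U$, and $0\ge\mathbf w^{\mathsf T}\mathbf z(T)\ge(1-\nu)S(\mathbf z)-U$. ∎

The next inequality is ordinary convexity when $\theta=1$. Taking $\theta$ large produces the factor $\log\log K$ in our bounds.

*Lemma 2:* For all $\mathbf y,\mathbf z\in\mathbb R^N$ and $\theta\in\mathbb R$,
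$$\nabla F_t(\mathbf y)^{\mathsf T}(\mathbf z-\mathbf y)\le e^{\theta-1}F_t(\mathbf z)-\theta F_t(\mathbf y).$$

*Proof:* The function $F_t$ is a sum of terms $\phi(\mathbf y)=ce^{\mathbf a^{\mathsf T}\mathbf y}$ with $c\ge0$. With $s=\mathbf a^{\mathsf T}(\mathbf z-\mathbf y)$, we have $\nabla\phi(\mathbf y)^{\mathsf T}(\mathbf z-\mathbf y)=s\phi(\mathbf y)$ and $\phi(\mathbf z)=e^s\phi(\mathbf y)$. Now use $s+\theta\le e^{s+\theta-1}$. ∎

### B. Algorithm and Competitive Ratio

Algorithm description: Node $i$ maintains a number $y_i\in[-R,0]$, where $R>0$ is a parameter. It evaluates $f_i$ and $g_i$ at $(t,\mathbf y(t))$, using only data from its current in- and out-neighbors. Call the node *blocked* if $y_i=0$ and $f_i>g_i$, or if $y_i=-R$ and $f_i<g_i$.

> **Algorithm 1: Distributed Online Curing**
>
> **init:** $y_i(0)=0$ for all $i$
>
> **at each time, each node** $i$ exchanges $y_i$ with its current neighbors, and
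>
> - if it is not blocked, sets $\dot y_i=f_i-g_i$ and cures at rate $\delta_i=g_i$;
> - if it is blocked, sets $\dot y_i=0$ and cures at rate $\delta_i=f_i$.

While $B$ is constant, $\mathbf y$ follows the gradient flow of $F_t$ on the box $[-R,0]^N$, in the inner product $\langle\cdot,\cdot\rangle$. The gradient flow of a smooth convex function on a box has a unique Lipschitz solution from every starting point [17, Thm. 3.1]. The algorithm is therefore well defined.

In both cases $\delta_i=f_i-\dot y_i$, so the schedule is safe by Lemma 1(a). It uses no pulses. Since $-\dot y_i\le g_i$, (4) shows that its cost $U_1$ satisfies
$$U_1=S(\mathbf y)-\mathbf w^{\mathsf T}\mathbf y(T)\le S(\mathbf y)+\min\{S(\mathbf y),RW\}.\tag{6}$$

*Lemma 3:* For every path $\mathbf z$ with values in $[-R,0]^N$ and every $\theta$,
$$\theta S(\mathbf y)\le e^{\theta-1}S(\mathbf z)+R\,D(\mathbf z).$$

*Proof:* At a blocked node, $(f_i-g_i)(y_i-z_i)\ge0$. Hence, almost everywhere,
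$$\langle\dot{\mathbf y},\mathbf y-\mathbf z\rangle\le\nabla F_t(\mathbf y)^{\mathsf T}(\mathbf z-\mathbf y)\le e^{\theta-1}F_t(\mathbf z)-\theta F_t(\mathbf y).$$
We integrate this inequality. First, $\int_0^T\langle\dot{\mathbf y},\mathbf y\rangle dt=\frac12\|\mathbf y(T)\|^2\ge0$. Second, integration by parts, the bounds $-R\le y_i\le0$, and (5) give
$$\int_0^T\!\langle\dot{\mathbf y},\mathbf z\rangle dt=\langle\mathbf y(T),\mathbf z(T)\rangle-\int_{(0,T]}\!\langle\mathbf y,d\mathbf z\rangle\le R\big(D^+(\mathbf z)-\mathbf w^{\mathsf T}\mathbf z(T)\big)=R\,D(\mathbf z).$$
The claim follows. ∎

*Theorem 1:* Let $\eta>0$ and $H\le1$. Under Assumptions 1–2, Algorithm 1 with $R=\log K$ satisfies
$$U_1\le 7\,\frac{\log K}{\log\log K}\,U^*.$$

*Proof:* Take any safe schedule, with cost $U$ and path $\mathbf z$ as in Lemma 1(b). Let $\hat{\mathbf z}=\max\{\mathbf z,-R\mathbf 1\}$. Then $D(\hat{\mathbf z})\le D(\mathbf z)\le U$.

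We have $e^{\hat z_j}\le e^{z_j}+e^{-R}$ and $e^{-\hat z_i}\le e^{-z_i}$. Moreover, $e^{-R}\le2\varepsilon$ by (3). Assumption 1 then gives
$$f_i(t,\hat{\mathbf z})\le f_i(t,\mathbf z)+e^{-R}e^{-z_i}\le3f_i(t,\mathbf z),$$
so $S(\hat{\mathbf z})\le6U$. Apply (6) and Lemma 3 with $\theta=\log R$:
$$U_1\le2S(\mathbf y)\le\frac{2R}{\log R}\Big(\frac6e+1\Big)U\le\frac{7R}{\log R}\,U.\qquad∎$$

Taking $\theta=1$ and a constant path in Lemma 3 gives a second guarantee, with leading constant one.

*Corollary 1:* Let $\bar F$ be $F_t$ with $B(t)$ replaced by its average over $[0,T]$. For every $\mathbf z\in[-R,0]^N$,
$$U_1\le T\bar F(\mathbf z)+R(R+1)W.$$

*Remark 1:* (Fixed networks) Let $B$ be constant and irreducible. Let $G^*$ be the minimum of (1), attained at $\mathbf y^*$ with $\max_iy_i^*=0$. For small $\eta$ we have $\mathbf y^*\ge-R\mathbf 1$. The long-run cost rate of Algorithm 1 is then at most $G^*+\varepsilon\sum_iw_ie^{-y_i^*}$, which tends to the optimum of [1] as $\eta\to0$.

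*Remark 2:* (Direction matters) Suppose that at every time each row sum of $[w_i\beta_{ij}(t)]$ equals the corresponding column sum. This holds for undirected contacts with equal weights. Then $\mathbf y\equiv\mathbf 0$, which minimizes every $F_t$ over $(-\infty,0]^N$. By Lemma 1(b), $U_1\le U^*/(1-\nu)$.

## IV. Main Results for Problems 2 and 3

### A. Using a Forecast

Let $\eta>0$, $H>1$ and $R=\log K$. If $T\le H$, all contacts are visible at once and a schedule of cost at most $2U^*$ can be chosen. Assume therefore that $T>H$.

Split $[0,T]$ into $m=\lceil T/H\rceil$ windows $I_1,\dots,I_m$ of equal length $\ell\in(H/2,H]$. Split each window into *pieces* on which $B$ is constant. Let $\mathcal V_k$ be the set of functions $\mathbf v:I_k\to(-\infty,0]^N$ that are constant on pieces. Let $D_k(\mathbf v)$ be the weighted total decrease of $\mathbf v$ on $I_k$, including an initial step from $\mathbf 0$.

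> **Algorithm 2: Curing with a Forecast**
>
> **init:** $\mathbf y^0=\mathbf 0$
>
> **at the start of window** $k$, choose $(\mathbf y^k,\mathbf v^k)\in[-R,0]^N\times\mathcal V_k$ to minimize
> $$\tfrac12\|\mathbf y-\mathbf y^{k-1}\|^2+\int_{I_k}F_t(\mathbf y+\mathbf v(t))\,dt+R\,D_k(\mathbf v)\tag{7}$$
> **during** $I_k$, apply the schedule of Lemma 1(a) for $\mathbf u=\mathbf y^k+\mathbf v^k$

Program (7) is finite-dimensional, convex and coercive, so it has a minimizer. Unlike Algorithm 1, this policy is centralized. The variable $\mathbf y$ carries memory between windows, while $\mathbf v$ exploits the forecast. The memory needs only the range $\log K$, because importation erases any deeper cure within a window.

*Theorem 2:* Under Assumptions 1–2, the cost of Algorithm 2 satisfies
$$U_2\le14\,\frac{\log K}{\log\log K}\,U^*.$$

*Proof:* See Appendix A. ∎

### B. A Matching Lower Bound

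Fix an integer $n\ge2$ and a duration $\tau\in[1,n]$. Let $L=n^2$. The nodes are the $N=2^L$ points $i=(i_1,\dots,i_L)$ of $\{-1,1\}^L$, with $\mathbf w=\mathbf 1$. Draw independent uniform signs $\sigma_1,\dots,\sigma_L$.

Time consists of $L$ rounds, each of length $H+1+\tau$. There are no contacts during the first $H+1$ time units of a round. During the last $\tau$ units of round $k$, nodes that differ only in coordinate $k$ are paired. In each pair, the *target* is the node with $i_k=\sigma_k$, and the other node is the *source*. The source infects the target at rate one. Assumption 1 holds.

Thus even the identities and times of all meetings are known in advance. Only their directions are hidden.

*Theorem 3:* Suppose $\varepsilon(1+H)n^{7n}\le1$, which includes the case $\eta=0$. Then $U^*\le6Nn\log n$ for every choice of signs. Averaged over the signs, every policy with forecast horizon $H$ has
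$$\mathbb E\,U\ge\frac{Nn^2}{8}\max\Big\{\frac13,\frac{\log\tau}2\Big\}.$$

*Proof:* See Appendix B. ∎

With $\tau=n$, every policy therefore has ratio at least $n/96$ for some choice of signs. We obtain our main result.

*Theorem 4:* Under Assumptions 1–2, for all $\eta>0$ and $H\ge0$,
$$\frac1{700}\,\frac{\log K}{\log\log K}\le\rho^*(\nu,\eta,H)\le14\,\frac{\log K}{\log\log K}.$$

*Proof:* The upper bound follows from Theorems 1 and 2. Put $r=\log K/\log\log K$. If $r\le700$, the lower bound follows from $\rho^*\ge1$.

Otherwise $K=1/(\varepsilon(1+H))$, and we take $n=\lfloor r/7\rfloor\ge0.99\,r/7$. Since $n\le\log K$, we have $7n\log n\le\log K$. Theorem 3 applies with $\tau=n$ and gives $\rho^*\ge n/96\ge r/700$. ∎

Forecasts thus help very slowly. As $\eta/\nu\to0$, a forecast of length $(\nu/\eta)^c$ with fixed $c<1$ does not change the order of the ratio. The ratio stays bounded exactly when $1+H$ is at least a constant fraction of $\nu/\eta$. We have not optimized the constants.

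*Remark 3:* Allowing an additive term that does not depend on $T$ or $B(\cdot)$ does not evade the lower bound. The proof of Theorem 3 applies to $M$ consecutive independent copies of the construction and multiplies both of its bounds by $M$.

### C. Solution to Problem 3

For $\eta=0$, Theorem 3 applies to every $n$. For any finite $H$, no policy has a bounded ratio: on $N=2^{n^2}$ nodes the ratio is at least $\sqrt{\log_2N}/96$. For $H=0$, we can locate the dependence on $T$ within a logarithmic factor.

*Theorem 5:* Let $\eta=0$ and $H=0$, and let Assumptions 1–2 hold.

(a) For $T\ge1$, Algorithm 1 with $R=\sqrt T$ satisfies $U_1\le10\sqrt T\,U^*+5W$.

(b) Fix $c\ge0$. If a policy satisfies $\mathbb E\,U\le\rho(T)U^*+cW$ for all $N$, $\mathbf w$ and $B(\cdot)$, then $\rho(T)=\Omega(\sqrt T/\log T)$ as $T\to\infty$.

*Proof:* (a) Take $U$, $\mathbf z$ and $\hat{\mathbf z}$ as in the proof of Theorem 1. Separating the neighbors with $z_j\ge-R$ from the others gives
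$$f_i(t,\hat{\mathbf z})\le f_i(t,\mathbf z)+e^{-R-\hat z_i}.$$
The nodes at which $z_i$ ever falls below $-R/2$ have total weight at most $2U/R$. The last term is at most $1$ at these nodes and at most $e^{-R/2}$ elsewhere. Since $T=R^2$,
$$S(\hat{\mathbf z})\le2U+2RU+WR^2e^{-R/2}.$$
By (6) and Lemma 3 with $\theta=1$, we get $U_1\le(4+6R)U+2WR^2e^{-R/2}$. Finally, $R\ge1$ and $R^2e^{-R/2}\le16e^{-2}<5/2$.

(b) Use the construction with $\tau=1$ and $n=\lfloor\sqrt{T/2}\rfloor$, followed by a period without contacts. That period adds nothing to $U^*$. Theorem 3 gives $\rho(T)\ge(n^2/24-c)/(6n\log n)$. ∎

## V. Analytical Example

Solving the static problem afresh whenever the network changes does not contain the epidemic. Take two nodes with $\mathbf w=\mathbf 1$, and let $(\beta_{12},\beta_{21})$ alternate between $(1,\zeta^2)$ and $(\zeta^2,1)$ for equal durations, where $0<\zeta<1$.

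Each snapshot is strongly connected, and its cheapest preventive allocation in the sense of [1] is $\delta_1=\delta_2=\zeta$. Under rapid alternation, however, (2) approaches the averaged system, in which both contact rates are $(1+\zeta^2)/2$. Even for $\eta=0$, that system has endemic level $1-2\zeta/(1+\zeta^2)$, which is about $0.8$ for $\zeta=0.1$.

Algorithm 1 is safe for every switching pattern. By Corollary 1 with $\mathbf z=\mathbf 0$, it spends at most $T(1+\zeta^2+2\varepsilon)+2R(R+1)$. For $\eta=0$, the leading term is $T$ times the optimal cost rate of the averaged network.

## Appendix

### A. Proof of Theorem 2

*Step 1: the cost of the algorithm.* Since $\mathbf v^{k-1}\le\mathbf 0$, the decrease of $\mathbf v$ across a window boundary is at most the initial step counted in $D_k(\mathbf v^k)$. Hence
$$D(\mathbf u)\le\sum_k\mathbf w^{\mathsf T}(\mathbf y^{k-1}-\mathbf y^k)_++\sum_kD_k(\mathbf v^k).$$
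If $y_i^k<y_i^{k-1}$, then $y_i^k<0$, so the partial derivative of (7) in $y_i$ is nonnegative at the minimizer. By (4), this gives $y_i^{k-1}-y_i^k\le\int_{I_k}g_i(t,\mathbf u)\,dt$. The first sum above is therefore at most $S(\mathbf u)$, and
$$U_2\le2S(\mathbf u)+\sum_kD_k(\mathbf v^k).\tag{8}$$

*Step 2: splitting the comparison path.* Take a safe schedule with cost $U$ and path $\mathbf z$. On each piece, replace $\mathbf z$ by its value at a time where $F_t(\mathbf z(t))$ is at most its mean over that piece. This increases neither $S$ nor $D$. Thus $\mathbf z$ is now constant on pieces, with $S(\mathbf z)\le2U$ and $D(\mathbf z)\le U$. Define
$$\mu_i^k=\max_{t\in I_k}z_i(t),\qquad a_i^k=\max\{\mu_i^k,-R\},\qquad\mathbf b^k=\mathbf z|_{I_k}-\mathbf a^k.$$
Then $(\mathbf a^k,\mathbf b^k)$ is feasible in (7).

For each $i$, the numbers $a_i^k$ are values of $\max\{z_i,-R\}$ at increasing times. The step path $\mathbf a$ that equals $\mathbf a^k$ on $I_k$ therefore satisfies $D(\mathbf a)\le D(\mathbf z)$.

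The initial step of $b_i^k$ is at most $(-R-\mu_i^k)_+$ plus the increase of $z_i$ inside $I_k$. Its later decreases are those of $z_i$. Now $e^{-R}\le\varepsilon(1+H)\le4\varepsilon\ell$ and $s_+\le e^{s-1}$, so
$$(-R-\mu_i^k)_+\le\frac4e\,\varepsilon\ell e^{-\mu_i^k}\le\frac4e\int_{I_k}f_i(t,\mathbf z)\,dt.$$
Together with (5), this yields
$$\sum_kD_k(\mathbf b^k)\le\frac4eS(\mathbf z)+2D(\mathbf z).\tag{9}$$

*Step 3: the comparison.* The optimality condition for (7), tested at $(\mathbf a^k,\mathbf b^k)$, reads
$$\langle\mathbf y^k-\mathbf y^{k-1},\mathbf a^k-\mathbf y^k\rangle+\int_{I_k}\nabla F_t(\mathbf u)^{\mathsf T}(\mathbf z-\mathbf u)\,dt+R\big(D_k(\mathbf b^k)-D_k(\mathbf v^k)\big)\ge0.\tag{10}$$
We have $\sum_k\langle\mathbf y^k-\mathbf y^{k-1},\mathbf y^k\rangle\ge\frac12\|\mathbf y^m\|^2\ge0$. Summation by parts and (5) give
$$\sum_k\langle\mathbf y^k-\mathbf y^{k-1},\mathbf a^k\rangle=\langle\mathbf y^m,\mathbf a^m\rangle-\sum_{k<m}\langle\mathbf y^k,\mathbf a^{k+1}-\mathbf a^k\rangle\le R\,D(\mathbf a).$$
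Sum (10) over $k$, and apply (9) and Lemma 2 with $\theta=\log R$. The result is
$$\theta S(\mathbf u)+R\sum_kD_k(\mathbf v^k)\le R\Big(\frac5eS(\mathbf z)+3D(\mathbf z)\Big)\le7RU.$$
Since $2R/\theta\ge1$, (8) gives $U_2\le14RU/\theta$. ∎

### B. Proof of Theorem 3

*Step 1: a clairvoyant path.* For a node $i$, write $\xi_k=\sigma_ki_k$. A planner would like to place $i$ at a level proportional to $\sum_k\xi_k$, which puts every source below its target. To keep the levels in a bounded range, we reflect the sums over past and future rounds separately.

Let $[x]=\max\{-n,\min\{n,x\}\}$, and define for each node
$$a_0=0,\quad a_k=[a_{k-1}+\xi_k],\qquad b_{L+1}=0,\quad b_k=[b_{k+1}+\xi_k].$$
With $h=\log n$, let the path take the following value throughout round $k$:
$$u_i^k=h\,(a_{k-1}+\xi_k+b_{k+1}-2n-1)\in[-(4n+2)h,\,0].$$

The two nodes of a pair in round $k$ share $a_{k-1}$ and $b_{k+1}$. The source is therefore exactly $2h$ below the target. The contacts of one round contribute $(N/2)\tau n^{-2}\le N/(2n)$ to $S(\mathbf u)$. Importation in one round contributes at most
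$$N(H+1+\tau)\,\varepsilon\,n^{4n+2}\le2Nn^{3-3n}\le N/n.$$
Summing over the $n^2$ rounds gives $S(\mathbf u)\le3Nn/2$.

To bound $D(\mathbf u)$, fix the signs and choose the node uniformly at random. The $\xi_k$ are then independent uniform signs. By symmetry, the initial step has mean $(2n+1)h$. The later steps are
$$u_i^{k+1}-u_i^k=h(a_k-a_{k-1}-\xi_k)-h(b_{k+1}-b_{k+2}-\xi_{k+1}).$$
Each bracket is zero unless the corresponding recursion is clipped, in which case it is $\pm1$. Clipping replaces a square $(n+1)^2$ by $n^2$, so
$$\mathbb E\,a_k^2=\mathbb E\,a_{k-1}^2+1-(2n+1)\Pr(a_k\text{ is clipped}).$$
The expected number of clippings of $a$ is thus at most $L/(2n+1)\le n/2$. The same holds for $b$. Hence $D(\mathbf u)\le N(3n+1)h$, and Lemma 1(a) gives
$$U^*\le\tfrac32Nn+N(3n+1)\log n\le6Nn\log n.$$

*Step 2: the cost of a policy.* Let $z_i=\log(p_i/\nu)$ along the schedule of the policy. Let $X_i^k$ be the integral of $(1-p_i)f_i(t,\mathbf z)$ over round $k$. Let $C_i^k$ be the total curing of $i$ in that round, including pulses. Safety gives $\sum_k(X_i^k-C_i^k)=z_i(T)\le0$, and therefore
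$$2U\ge\sum_{k,i}(X_i^k+C_i^k).\tag{11}$$

The contacts of round $k$ begin $H+1$ time units after the round starts. The state just before the round is thus determined by $\sigma_1,\dots,\sigma_{k-1}$ and the random bits of the policy. It is independent of $\sigma_k$. For each pair, with probability at least $1/2$, the source $j$ and the target $i$ therefore satisfy $p_j\ge p_i$ just before the round.

On this event, put $Z=X_i^k+C_j^k$. During the round, $z_i$ rises by at most $X_i^k$ and $z_j$ falls by at most $C_j^k$. Hence $p_j/p_i\ge e^{-Z}$ throughout the round. Since $1-p_i\ge1/2$,
$$Z\ge X_i^k\ge\frac\tau2e^{-Z}.$$
Because $\frac13e^{1/3}<\frac12$, this forces $Z\ge1/3$. Because $2Z\le e^Z$, it also forces $e^{2Z}\ge\tau$.

Each of the $n^2$ rounds has $N/2$ disjoint pairs. Taking expectations in (11) gives
$$2\,\mathbb E\,U\ge n^2\cdot\frac N2\cdot\frac12\cdot\max\Big\{\frac13,\frac{\log\tau}2\Big\}.\qquad∎$$
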